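# Minimax Reinforcement Learning without Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given that the minimax actor-critic algorithm of Chakravorty and Hyland reaches an optimal policy in finitely many iterations. The learning recursion is solved in closed form: each learned factor is the largest cost of a path that appears, in reverse order, among the observed transitions. Convergence of the actor and the critic can be read off from this formula. One telescoping sum then gives both termination and optimality. The proof uses no contraction mapping, fixed point theorem or optimality equation. The results on state aggregation are also recovered.

## 1 Introduction

In Dynamic Programming (DP), a controller steers a system through a sequence of states and pays a cost at each step. The probabilistic formulation judges a policy by its expected discounted cost [1]. The worst case, or minimax, formulation judges a policy $\pi$ by the most expensive path that it permits,

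$$J_\pi(i)=\sup\sum_{k=0}^{\infty}\beta^k c_k. \tag{1.1}$$

When the possible transitions are unknown, these values must be learned from simulation. Heger [8] gave a minimax form of Q-learning for this purpose. Chakravorty and Hyland [2] gave a minimax actor-critic algorithm. Their main theorem [2, Propositions 3.1–3.3] states that the factors it learns converge to the true ones, and that it arrives at an optimal policy after finitely many policy updates.

The proofs known to us for results of this kind go through DP operators. In [2], two separate $\epsilon$–$\delta$ arguments identify the limits of the critic and the actor. The proof also relies on the contraction mapping theorem and on propositions about minimax operators and policy iteration that are stated without proof. Szepesvári and Littman [11] treat risk-sensitive learning through a general theorem that reduces asynchronous iterations to synchronous ones. Tian, Young and Sutton [12] give a short proof for a related incremental maximization. They bound its limit from both sides by iterates of DP operators and then invoke the convergence of those iterates. Policy iteration itself is usually analyzed through monotone contractions [4, 6, 7].

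Our contribution is to dispense with this operator theory. One induction computes the iterates exactly, for actor and critic together, and their limit is then the supremum that defines the cost-to-go. The idea is adapted from the path-relaxation property of the Bellman–Ford algorithm [3, Chapter 24], whose converse is used in [5]. We know of no earlier application of it to minimax learning. The policy updates are handled by two classical devices, both written out in full: the telescoping sum behind the performance difference lemma [10], and Howard's observation that an improving sequence of policies cannot repeat [9].

Section 2 defines the cost-to-go. Section 3 states the algorithm and proves the main theorem. Section 4 works through a small example, and Section 5 treats state aggregation. The proof of the main theorem lies entirely within Sections 2 and 3 and invokes no cited result.

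## 2 The Worst Case / Minimax Cost-to-go

Let the state space $S$ and the action space $A$ be finite, and let $0\le\beta<1$. Taking action $u$ at state $i$ produces a cost $c\ge0$ and a next state $j$. The possible outcomes $(c,j)$ form a finite nonempty set $E(i,u)$, and each such $(i,u,c,j)$ is called a **transition**. In the notation of [2], $\Gamma(i,u)$ is the set of these states $j$, and $c(i,u,j)$ is the largest cost that accompanies $j$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the sup norm.

**Definition 2.1** *A path is a finite or infinite sequence of transitions $(i_k,u_k,c_k,i_{k+1})$, $k=0,1,\dots$. Its cost is $\sum_k\beta^kc_k$. The empty path has cost $0$.*

**Definition 2.2** *A policy $\pi$ chooses each action as a function of the initial state and the transitions so far. Its cost-to-go $J_\pi(i)$ is the supremum of the costs of the infinite paths from $i$ that follow $\pi$. Put $J^*(i)=\inf_\pi J_\pi(i)$. The policy is $\epsilon$-optimal if $J_\pi\le J^*+\epsilon$, and optimal if $J_\pi=J^*$.*

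These quantities are finite, since the costs are bounded and $\beta<1$. The policies include the fixed action sequences. They also include the **stationary** policies $\mu:S\to A$, which always take action $\mu(i)$ at state $i$.

**Definition 2.3** *The $\gamma$-factors of a stationary policy $\mu$ are*

$$\gamma_\mu(i,u)=\max_{(c,j)\in E(i,u)}\{c+\beta J_\mu(j)\}. \tag{2.1}$$

*A $\mu$-path from $(i,u)$ is a path that is either empty or has $(i_0,u_0)=(i,u)$ and $u_k=\mu(i_k)$ for $k\ge1$.*

Splitting off the first transition shows that $\gamma_\mu(i,u)$ is the supremum of the costs of the infinite $\mu$-paths from $(i,u)$. In particular,

$$\gamma_\mu(i,\mu(i))=J_\mu(i). \tag{2.2}$$

Every finite $\mu$-path extends to an infinite one of no smaller cost, and the cost of an infinite path is the limit of the costs of its prefixes. Hence

$$\gamma_\mu(i,u)=\sup\{\text{cost of }P:\ P\text{ a finite }\mu\text{-path from }(i,u)\}. \tag{2.3}$$

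## 3 Convergence of Minimax Adaptive Critics

To evaluate a stationary policy $\mu$, the algorithm of [2] observes a run of simulated transitions $e_0,e_1,\dots$. These need not form a single trajectory.

$\mathcal A$ **3.1** *In each run, every transition occurs infinitely often.*

This holds with probability one in the sampling model of [2], where every pair $(i,u)$ is tried infinitely often and each of its finitely many outcomes has positive probability. Indeed, let $p>0$ be a lower bound for these probabilities, conditional on the past. The probability that trials $m+1,\dots,m+n$ of a pair all miss a given outcome is at most $(1-p)^n$. Let $n\to\infty$, and take the union over all $m$ and all transitions. The rest of the argument is deterministic.

**Simulation Based Policy Evaluation:**

1) Start from $\gamma^0=0$.

2) On observing $e_t=(i,u,c,j)$, leave all other entries unchanged and put

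$$\gamma^{t+1}(i,u)=\max\{\gamma^t(i,u),\ c+\beta\gamma^t(j,\mu(j))\}. \tag{3.1}$$

This is a CRITIC update if $u=\mu(i)$ and an ACTOR update otherwise. Let

$$L_t=(e_{t-1},\dots,e_1,e_0)$$

list the observations with the newest first. The terms of a subsequence need not be adjacent.

**Proposition 3.1** *For every run, $\gamma^t(i,u)$ is the largest cost of a $\mu$-path from $(i,u)$ that is a subsequence of $L_t$.*

**Proof:** Call this largest cost $M^t(i,u)$. The list $L_0$ is empty, so $M^0=0$. The list $L_{t+1}$ is $L_t$ with $e_t=(i,u,c,j)$ placed in front. A subsequence that uses the new term must begin with it, so only the entry $(i,u)$ can change. The $\mu$-paths that use the new term consist of $e_t$ followed by any $\mu$-path from $(j,\mu(j))$, possibly empty, that is a subsequence of $L_t$. The largest of their costs is $c+\beta M^t(j,\mu(j))$. Thus $M^t$ obeys (3.1), and $M^t=\gamma^t$.

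**q.e.d.**

**Proposition 3.2** *Under $\mathcal A$3.1, $\gamma^t(i,u)\to\gamma_\mu(i,u)$ for all $i$ and $u$. In particular, $\gamma^t(i,\mu(i))\to J_\mu(i)$.*

**Proof:** By Proposition 3.1 and (2.3), it suffices that each finite path be a subsequence of $L_t$ for all large $t$. Wait for its last transition to occur, then for its last but one, and so on back to its first. By $\mathcal A$3.1, each wait ends.

**q.e.d.**

For the critic's entries, this proof waits only for transitions that use the actions of $\mu$. It therefore also covers simulation under $\mu$ alone, which is the setting of [2, Proposition 3.1].

**ACTOR-CRITIC Algorithm:**

1) Fix $\epsilon\ge0$ and any stationary policy $\mu$.

2) Obtain $\gamma_\mu$ as the limit of (3.1).

3) For each $i$, pick any minimizer $\nu(i)$ of $\gamma_\mu(i,\cdot)$, and put $d(i)=\gamma_\mu(i,\mu(i))-\gamma_\mu(i,\nu(i))\ge0$.

4) If $\|d\|\le\epsilon(1-\beta)$, return $\mu$. Otherwise repeat from step 2 with $\nu$ in place of $\mu$.

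The function $d$ is written $J_\mu-TJ_\mu$ in [2]. As there, one iteration includes one complete evaluation. We now come to the main theorem.

**Proposition 3.3** *Under $\mathcal A$3.1, the ACTOR-CRITIC algorithm stops within $|A|^{|S|}$ iterations and returns an $\epsilon$-optimal policy. For $\epsilon=0$, it returns an optimal policy.*

**Proof:** Step 2 yields $\gamma_\mu$ by Proposition 3.2. Along any infinite path $\beta^kJ_\mu(i_k)\to0$, so telescoping gives

$$\sum_{k\ge0}\beta^kc_k=J_\mu(i_0)+\sum_{k\ge0}\beta^k\big[c_k+\beta J_\mu(i_{k+1})-J_\mu(i_k)\big]. \tag{3.2}$$

Given $(i_k,u_k)$, the largest possible value of the bracket is $\gamma_\mu(i_k,u_k)-J_\mu(i_k)$. By (2.2), this is at least $-d(i_k)$, with equality when $u_k=\nu(i_k)$.

*Termination.* On a path that follows $\nu$, the $k$th bracket is at most $-d(i_k)\le0$. Hence (3.2) gives

$$J_\nu\le J_\mu-d. \tag{3.3}$$

If the algorithm continues, then $d$ is positive somewhere, so $\sum_iJ_\mu(i)$ strictly decreases. Thus none of the $|A|^{|S|}$ stationary policies is evaluated twice.

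*Optimality.* Take any policy $\pi$ and any initial state. Build a path by letting $\pi$ choose each action and then selecting an outcome with the largest bracket. Every bracket is then at least $-\|d\|$, so (3.2) gives

$$J_\pi\ge J_\mu-\frac{\|d\|}{1-\beta}. \tag{3.4}$$

When the algorithm stops, it follows that $J_\mu\le J_\pi+\epsilon$ for every $\pi$.

**q.e.d.**

## 4 A Numerical Example

Let $S=\{1,2\}$, $A=\{a,b\}$ and $\beta=1/2$, with transitions

$$x=(1,a,1,2),\quad y=(2,a,4,1),\quad z=(2,a,0,2),\quad (1,b,3,1),\quad (2,b,1,2).$$

Let $\mu$ always choose $a$, and suppose the run begins $x,z,y,x$. The four updates (3.1) write the values $1$, $0$, $9/2$ and $13/4$, so $\gamma^4(1,a)=13/4$. The nonempty $\mu$-paths from $(1,a)$ contained in $L_4=(x,y,z,x)$ are $x$, $xz$, $xy$ and $xyx$. Their costs are $1$, $1$, $3$ and $13/4$, in agreement with Proposition 3.1.

In the limit, $J_\mu=(4,6)$ and $\gamma_\mu(\cdot,b)=(5,4)$. Hence $\nu=(a,b)$ and $d=(0,2)$. The next evaluation gives $J_\nu=(2,2)$, $\gamma_\nu(1,b)=4$ and $\gamma_\nu(2,a)=5$. With $\epsilon=0$, the algorithm stops there and returns $\nu$.

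## 5 State Aggregation and Its Error

For completeness, we also derive the aggregation results of [2]. Partition $S$ into blocks, and let $[i]$ be the block containing $i$. Replacing each transition $(i,u,c,j)$ by $([i],u,c,[j])$ gives another system of the kind defined in Section 2, and preserves $\mathcal A$3.1. Proposition 3.2 therefore shows that the aggregated learner converges to the $\gamma$-factors of that system. This is [2, Proposition 5.1].

The error bound in [2, Proposition 5.2] concerns a different scheme, modeled on [13]. Put

$$TV(i)=\min_u\max_{(c,j)\in E(i,u)}\{c+\beta V(j)\},\qquad FV(i)=\max_{i'\in[i]}TV(i'). \tag{5.1}$$

Start from $W^0=0$. When state $i$ is visited at time $t$, obtain $W^{t+1}$ by replacing the common value of $W^t$ on $[i]$ with $\max\{W^t(i),TW^t(i)\}$.

**Proposition 5.1** *Suppose that every state is visited infinitely often and that $J^*$ varies by at most $\delta$ on each block. Then $W^t$ converges to the unique solution of $W=FW$, and*

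$$J^*\le W\le J^*+\frac{\delta}{1-\beta}. \tag{5.2}$$

**Proof:** This is given in the Appendix.

## 6 Conclusion

The convergence theorem for the minimax actor-critic algorithm has been reduced to one induction and one telescoping sum. The induction replaces both limit arguments of [2], together with the fixed point theory used to identify their limits. The telescoping sum replaces the optimality equation and the policy iteration theorem. The existence of an optimal stationary policy comes out as a consequence.

The learning argument does not depend on contraction even implicitly. Propositions 3.1 and 3.2 hold with the same proofs for $\beta=1$ and for countably many transitions, provided that (2.1) is read as a supremum and the value $+\infty$ is allowed. Discounting and finiteness are needed only to keep the values finite and to analyze the policy updates.

## A Appendix

**Proof of Proposition 5.1:** Proposition 3.3 with $\epsilon=0$ provides a policy $\mu$ with $J_\mu=J^*$ and $d=0$. Thus $TJ^*=J^*$, and so

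$$J^*\le FJ^*\le J^*+\delta. \tag{A.1}$$

By (5.1), $F$ is monotone and $F(V+a)=FV+\beta a$ for every constant $a$. It follows that

$$V\le FV\ \text{ and }\ FV'\le V'\quad\Longrightarrow\quad V\le V'. \tag{A.2}$$

Indeed, with $a=\max_i(V(i)-V'(i))$ we have $V\le FV\le FV'+\beta a\le V'+\beta a$. Hence $a\le\beta a$, which forces $a\le0$.

Let $U=J^*+\delta/(1-\beta)$. Then $FU\le U$ by (A.1). The sequence $W^t$ is nondecreasing and satisfies $W^t\le FW^t$. This holds at $t=0$, and if it holds at $t$, then $W^{t+1}\le FW^t\le FW^{t+1}$. By (A.2), $W^t\le U$. So $W^t$ increases to a limit $W\le U$, and $W\le FW$.

At each visit to $i$ we have $W^{t+1}(i)\ge TW^t(i)$. Since $T$ is continuous, $W\ge TW$. Since $W$ is constant on blocks, this gives $W\ge FW$, and so $W=FW$. Finally, (A.2) gives uniqueness and, together with (A.1), the bound $J^*\le W$.

**q.e.d.**
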